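\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{bm,amsmath,amsthm,amssymb,physics,hyperref}
\newcommand{\mb}{\boldsymbol}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Quantum Fisher Information Is the Exponent of\\ Noisy Variational Optimization on Small Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise lowers the quantum Fisher information, and bounds on gradient descent have suggested that this may favour variational optimization. We determine the size of this effect for nonconvex costs and arbitrary optimizers. We consider circuits with $P$ independently tunable Pauli rotations, each followed by the same fixed noise channel and separated by arbitrary unknown operations. The task is to minimize a bounded noisy cost, to fixed accuracy, over a patch of half-width $r$. If the noise forbids Heisenberg-limited metrology, then for $r\to0$ and $Pr^2\to\infty$ the optimal worst-case number of shots is $\exp[(\nu+o(1))\cF Pr^2\log(1/r)]$. Here $\cF$ is the asymptotic quantum Fisher information per gate, while $\nu=1/2$ if the noise contains a fluctuation of the rotation angle and $\nu=1$ otherwise. If Heisenberg scaling survives, the number is $\exp\Theta(Pr)$. On patches with $r\propto P^{-1/2}$, polynomially many shots therefore suffice for all circuits exactly when the noise destroys Heisenberg scaling. On these patches, angle fluctuations also allow polynomial running time, whereas the noiseless problem is QCMA-hard.
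\end{abstract}

\maketitle

\section{Introduction}

Many algorithms proposed for noisy quantum computers adjust the angles of a circuit until a measured expectation value is as small as possible \cite{peruzzo,farhi}. Their main expense is the number of circuit runs, or shots. This number is affected both by the randomness of measurement outcomes and by the noise in the gates, which reshapes the function being minimized.

Gentini, Cuccoli, Pirandola, Verrucchi and Banchi \cite{gentini} treated these two effects together. Building on the analysis of stochastic gradient descent in Ref.~\cite{harrow}, they bounded the statistical error of the optimizer in terms of the quantum Fisher information (QFI). Their bound improves when the QFI decreases, which suggests that what harms a sensor can help an optimizer. However, it is an upper bound for one algorithm, and the estimate behind it requires convexity. Variational costs are not convex, and minimizing them is NP-hard in general \cite{bittel}. One is left asking whether the QFI controls the difficulty of the problem itself.

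A natural setting for this question is a \emph{patch}, where each of the $P$ angles may move by at most $r$ from an initial guess. The scale $r\sim P^{-1/2}$ is typical of the guarantees against barren plateaus for warm starts \cite{mhiri}. At this scale, Lerch \emph{et al.}\ \cite{lerch} construct efficient surrogates of the cost that are accurate at \emph{most} points. This does not suffice for optimization, since a minimum is usually an atypical point. Their guarantee for \emph{all} points needs $r=\mathcal O(1/P)$, as does that of Ref.~\cite{meyer}. The simulation of noisy variational circuits in Ref.~\cite{fontana} is likewise accurate on average over the parameters.

In this work we find the worst-case number of shots needed to optimize over a small patch, for Pauli rotations followed by any fixed noise channel. When the noise forbids Heisenberg scaling, we obtain the logarithm of this number to leading order, including its constant, in the limit $r\to0$, $Pr^2\to\infty$. The constant is the asymptotic QFI of the gate, or exactly half of it, according to a simple algebraic criterion. At $r\propto P^{-1/2}$, such noise lowers the number of shots from $e^{\Theta(\sqrt P)}$ to a polynomial.

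Sec.~\ref{s:model} defines the optimization problem. Sec.~\ref{s:results} classifies noisy gates and states the results. Common noise models are worked out in Sec.~\ref{s:examples}, and Sec.~\ref{s:discussion} discusses the scope of the conclusions. The proofs are in the appendices.

\section{Variational optimization on a patch}\label{s:model}

Let $X$ be a Hermitian operator on a finite-dimensional system with $X^2=\openone$, for instance a product of Pauli matrices. Let $\mathcal N$ be any channel from this system to a finite-dimensional one. The noisy gate is
\begin{equation}
\cE_\theta[\rho]=\mathcal N\big[e^{-i\theta X}\rho\,e^{i\theta X}\big].
\label{gate}
\end{equation}
We exclude the trivial case where $\cE_\theta$ does not depend on $\theta$. Expanding the exponentials gives
\begin{equation}
\cE_\theta=\cE_0+a(\theta)\,\mathcal A+b(\theta)\,\mathcal B,\qquad
a(\theta)=\sin\theta\cos\theta,\quad b(\theta)=\sin^2\theta,
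\label{expand}
\end{equation}
where $\mathcal A=\cE_{\pi/4}-\cE_{-\pi/4}$ and $\mathcal B=\cE_{\pi/2}-\cE_0$. Both formulas also make sense for complex $\theta$.

A circuit with $P$ such gates has the cost function
\begin{equation}
C(\mb\theta)=\Tr\big(H\;\Lambda_P\circ\cE_{\theta_P}\circ\cdots\circ\Lambda_1\circ\cE_{\theta_1}[\rho_0]\big),\qquad \|H\|_\infty\le1 .
\label{cost}
\end{equation}
Each gate acts on part of a register of arbitrary size. The state $\rho_0$ and the channels $\Lambda_j$ are arbitrary and independent of $\mb\theta$. They contain the fixed gates and any further noise. They can also absorb the initial guess, so we centre the patch at the origin.

The optimizer knows the gate \eqref{gate}, but not the rest of the circuit. In one \emph{shot} it chooses any $\mb\theta\in\mathbb R^P$, inside or outside the patch, and receives the outcome of a measurement of $H$. Its choices may be random and adaptive. This includes all methods that obtain derivatives, of any order, from parameter shifts \cite{mitarai,schuld}.

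Fix an accuracy $0<\epsilon<1$. We denote by $I(P,r)$ the smallest number of shots with which some optimizer finds, for every circuit \eqref{cost} and with probability at least $2/3$, a point $\hat{\mb\theta}\in[-r,r]^P$ such that
\begin{equation}
C(\hat{\mb\theta})\le\min_{\mb\theta\in[-r,r]^P}C(\mb\theta)+\epsilon .
\label{task}
\end{equation}
No convexity is assumed. Logarithms are natural, and $|\mb\theta|$ is the Euclidean norm.

\section{Optimal number of shots with noisy gates}\label{s:results}

Let $K_a$ be linearly independent Kraus operators of $\mathcal N$, and put
\begin{equation}
\mathcal K=\mathrm{span}\{K_a\},\qquad \mathcal S=\mathrm{span}\{K_a^\dagger K_b\},\qquad V=\sum_aK_a\otimes\ket a .
\end{equation}
The QFI of a state $\rho_\theta$ is $\Tr[\rho_\theta L^2]$, where the symmetric logarithmic derivative (SLD) $L$ solves $\partial_\theta\rho_\theta=(L\rho_\theta+\rho_\theta L)/2$. Let $\cF_m$ be the supremum of the QFI at the output of $\cE_\theta^{\otimes m}$, over inputs that may be entangled with an ancilla. We use the following result of Zhou and Jiang \cite[Theorems 1 and 2]{zhou}, which completes the bounds of Refs.~\cite{fujiwara,escher,demkowicz}. If $X\notin\mathcal S$, then $\cF_m=\Theta(m^2)$, which is Heisenberg scaling. If $X\in\mathcal S$, then
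\begin{equation}
\cF:=\lim_{m\to\infty}\frac{\cF_m}{m}=4\min_{h:\;V^\dagger hV=X}\big\|V^\dagger h^2V-\openone\big\|_\infty ,
\label{F}
\end{equation}
where $h$ is a Hermitian operator on the environment spanned by the $\ket a$. The norm in \eqref{F} equals $\|hV-VX\|_\infty^2$, and $hV=VX$ would make the gate trivial. Hence $\cF>0$.

Every gate belongs to exactly one of three types.
\begin{itemize}
\item \emph{Type H (Heisenberg):} $X\notin\mathcal S$. Noiseless gates are of this type.
\item \emph{Type L (loss-like):} $X\in\mathcal S$ and $\mathcal KX\neq\mathcal K$. We set $\nu=1$.
\item \emph{Type J (jitter):} $\mathcal KX=\mathcal K$, which implies $X=\sum_aK_a^\dagger K_aX\in\mathcal S$. We set $\nu=1/2$.
\end{itemize}
A gate is of type J exactly when its noise can be written as a nonzero Gaussian fluctuation of the angle followed by another channel (Appendix~\ref{a:complex}). Our main result is the following.

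\begin{theorem}\label{t:main}
Fix a gate \eqref{gate} and $0<\epsilon<1$. If the gate is of type L or J, then along any sequence with $r\to0$ and $Pr^2\to\infty$,
\begin{equation}
\log I(P,r)=\big(\nu+o(1)\big)\,\cF\,Pr^2\log\frac1r .
\label{law}
\end{equation}
If it is of type H, then $\log I(P,r)=\Theta(Pr)$ along any sequence with $r\to0$ and $Pr/\log P\to\infty$.
\end{theorem}

The upper bounds are proved in Appendices~\ref{a:complex} and \ref{a:upper}, and the lower bounds in Appendices~\ref{a:test} and \ref{a:lower}. Here we describe where the factors in \eqref{law} come from.

Eq.~\eqref{F} limits how fast the cost can grow at complex angles. As a result, on the whole patch the cost is determined to accuracy $\epsilon$ by its Taylor coefficients up to the order $k\simeq\cF Pr^2/2$. To learn them, we set each angle to $\pm\pi/4$ with a small probability $q$, and to zero otherwise. Each order then costs a factor of about $1/q$ in shots. The kicks must be rare enough not to disturb the circuit. For type L a single kick can be recognized with certainty, and we need $q\lesssim r^2$. For type J the kicks are masked by faults that occur anyway, and $q\lesssim r$ is enough. This gives the two values of $\nu$.

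For the converse, we build circuits that use the gates as nearly optimal sensors. They respond to a hidden direction in parameter space only from the order $k$ onwards, and they suppress their output when the angles are too large. No optimizer can then improve on the exponent reached by random kicks.

At the warm-start scale the distinction between the types becomes one of tractability, and it extends to computation time.

\begin{theorem}\label{t:warm}
Fix a gate \eqref{gate}, $0<\epsilon<1$ and $R>0$, and let $r=R/\sqrt P$.
\begin{enumerate}
\item[(a)] $I(P,r)$ is polynomially bounded in $P$ if $X\in\mathcal S$, and is $e^{\Theta(\sqrt P)}$ otherwise.
\item[(b)] For type J, the task \eqref{task} can be solved with polynomially many shots and polynomial classical time.
\item[(c)] For the noiseless gate $e^{-i\theta\sigma^z}$, it is QCMA-hard to decide from a full description of the circuit whether the minimum over the patch is at most $-2/3$ or at least $-1/3$.
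\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:time}. QCMA is the class of problems with classical witnesses and quantum verifiers, and it contains NP. By Theorem~\ref{t:main}, the best possible degree of the polynomial in (a) is $(\nu/2+o(1))\cF R^2$ for large $R$.

\section{Examples}\label{s:examples}

Table~\ref{tab} lists common noise models for $X=\sigma^z$. The value for dephasing is given in Ref.~\cite[Eq.~(15)]{zhou}. A Gaussian fluctuation of the angle with variance $\sigma^2$ is dephasing with $1-2\eta=e^{-2\sigma^2}$ \cite{gentini}. For amplitude damping, the constraint in \eqref{F} has the unique solution $h=\mathrm{diag}(1,1-2/\eta)$. For erasure, the optimal $h$ is $\sigma^z/\eta$ on the lost qubit.

\begin{table}[h]
\caption{Leading behaviour of $\log I$ in the limits of Theorem~\ref{t:main}, at fixed noise strength $0<\eta<1/2$ or $\sigma>0$. Here $\lambda=Pr^2\log(1/r)$.}
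\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccc}
Noise & Type & $\cF$ & $\log I$\\ \hline
None, or bit flips & H & $\infty$ & $\Theta(Pr)$\\
Amplitude damping & L & $16(1-\eta)/\eta$ & $\cF\lambda$\\
Erasure & L & $4(1-\eta)/\eta$ & $\cF\lambda$\\
Dephasing & J & $(1-2\eta)^2/[\eta(1-\eta)]$ & $\cF\lambda/2$\\
Gaussian angle fluctuation & J & $4/(e^{4\sigma^2}-1)$ & $\cF\lambda/2$
\end{tabular}
\end{ruledtabular}
\end{table}

The orientation of the noise matters. Under the local $\sigma^z$ noise used for the Ising ring in Ref.~\cite{gentini}, a $\sigma^z\sigma^z$ rotation is of type J, while a $\sigma^x$ rotation is of type H. On the other hand, any channel of full Kraus rank gives type J, because $\mathcal K$ then contains all operators. Thus an arbitrarily small fixed admixture of complete depolarization on the qubits of each gate is enough for Theorem~\ref{t:warm}(b).

\section{Discussion}\label{s:discussion}

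For optimization on small patches, the role of the QFI suggested in Ref.~\cite{gentini} is intrinsic to the problem. The number that fixes the best precision of a gate used as a sensor also fixes, through \eqref{law}, the exponent of the effort needed to train it. The relevant quantity is the QFI of many gates used together. The QFI of one parameter is at most $4$ for every gate \eqref{gate}, and does not separate the polynomial case from the superpolynomial one.

The cost minimized here is the noisy one. If $\mb\theta^{\rm opt}$ minimizes the ideal cost on the patch, then \eqref{task} gives
\begin{equation}
C(\hat{\mb\theta})-C_{\rm ideal}(\mb\theta^{\rm opt})\le\big[C(\mb\theta^{\rm opt})-C_{\rm ideal}(\mb\theta^{\rm opt})\big]+\epsilon .
\end{equation}
The bracket is the loss of accuracy studied in Ref.~\cite{gentini}. Noise shortens the search because it removes narrow features from the landscape, and a narrow ideal minimum may be among them.

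The results have three further limitations. First, they concern the worst case. The hard circuits use noiseless ancillas and controls, as does the definition of $\cF$, although the upper bounds need neither. Second, the limit is taken at fixed noise. For weak noise $\cF$ is large, and \eqref{law} improves on the general bound \eqref{anygate} only when $r\log(1/r)\lesssim1/\cF$. Third, the angle of each gate must be separately adjustable. The exact constant for type H, and the running time for type L, remain open.

\appendix

\section{Bound on the gate at complex angles}\label{a:complex}

In this appendix and the next, implicit constants depend only on the gate.

For type J, every $\cE_\theta$ has the Kraus space $\mathcal Ke^{-i\theta X}=\mathcal K$. The Choi matrices of $\mathcal A$ and $\mathcal B$ are therefore supported within the support of that of $\cE_0$. Since $\mathcal A$ and $\mathcal B$ have traceless outputs, there is $\eta_0>0$ such that
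\begin{equation}
\cE_0+x\mathcal A+y\mathcal B\ \text{ is a channel for all real } |x|,|y|\le\eta_0 .
\label{interior}
\end{equation}
Let $\mathcal D_\eta[\rho]=(1-\eta)\rho+\eta X\rho X$, the channel produced by Gaussian angle fluctuations. For small $\eta>0$ we get $\mathcal N=\mathcal N'\circ\mathcal D_\eta$ with the channel $\mathcal N'=\cE_0-\frac{\eta}{1-2\eta}\mathcal B$. Conversely, such a factorization makes $\mathcal K$ the span of operators $K'_a$ and $K'_aX$, so that $\mathcal KX=\mathcal K$.

The next lemma applies the channel-extension and classical-simulation ideas of Refs.~\cite{fujiwara,escher,demkowicz} at complex angles.

\begin{lemma}\label{l:complex}
Let the gate be of type L or J, and let $0<\kappa\le1/4$ and $0<r\le\kappa^2$. For complex $w,y$ with $|w|\le2r$ and $|y|\le2\kappa^2r^{2\nu}$,
\begin{equation}
\|\cE_w+y\mathcal B\|_\diamond\le1+\frac{\cF}{2}(\Im w)^2+\mathcal O(\kappa^2r^2).
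\end{equation}
\end{lemma}

\begin{proof}
Take $h$ optimal in \eqref{F} and put $V_w=e^{iwh}Ve^{-iwX}$. The partial trace is cyclic for operators on the environment, so $\cE_w[\rho]=\Tr_{\rm env}[V_w\rho V_{\bar w}^\dagger]$. Hence $\|\cE_w\|_\diamond\le\|V_w\|_\infty\|V_{\bar w}\|_\infty$. The real part of $w$ contributes only unitary factors to $V_w$. For real $u$, the constraint $V^\dagger hV=X$ gives
\[
V_{iu}^\dagger V_{iu}=e^{uX}V^\dagger e^{-2uh}Ve^{uX}=\openone+2u^2(V^\dagger h^2V-\openone)+\mathcal O(|u|^3).
\]
Therefore, for $|w|\le1$,
\begin{equation}
\|\cE_w\|_\diamond\le1+\frac{\cF}{2}(\Im w)^2+\mathcal O(|w|^3).
\label{basic}
\end{equation}
For type L, the lemma follows from $\|\mathcal B\|_\diamond\le2$ and $r^3\le\kappa^2r^2$.

For type J, write $\cE_0+z\eta_0\mathcal B$ as a combination of the channels $\cE_0\pm\eta_0\mathcal B$ with coefficients $(1\pm z)/2$. For complex $z$ this gives
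\begin{equation}
\|\cE_0+z\eta_0\mathcal B\|_\diamond\le\tfrac12\big(|1+z|+|1-z|\big)\le1+\tfrac12|z|^2 .
\label{classical}
\end{equation}
Put $\delta=\kappa^2$. Since $a(w)=w+\mathcal O(|w|^3)$ and $b(w)=w^2+\mathcal O(|w|^4)$,
\[
\cE_w+y\mathcal B=(1-\delta)\,\cE_{w/(1-\delta)}+\delta\Big(\cE_0+\frac y\delta\mathcal B\Big)+\mathcal O(\delta r^2+r^3).
\]
Apply \eqref{basic} to the first term and \eqref{classical} to the second, where $|y/\delta|\le2r$.
\end{proof}

\section{Upper bound on $I(P,r)$}\label{a:upper}

Let $\mathsf C[\Phi_1,\dots,\Phi_P]$ be the expression \eqref{cost} with $\cE_{\theta_j}$ replaced by a linear map $\Phi_j$. It is multilinear, and $|\mathsf C|\le\prod_j\|\Phi_j\|_\diamond$.

\emph{Sampling.} In each shot, draw independent $\xi_j$ equal to $0$ with probability $1-q$ and to each of $\pm1$ with probability $q/2$. Run the circuit at the angles $\pi\mb\xi/4$ and call the outcome $Y\in[-1,1]$. We reweight these shots, in the spirit of the quasiprobability interpolation of Ref.~\cite{koczor}. By \eqref{expand},
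\[
\cE_{\pi\xi/4}=\cE_0+\tfrac12\xi\mathcal A+\tfrac12\xi^2\mathcal B .
\]
The functions $1$, $\xi$ and $\xi^2-q$ are orthogonal, with second moments $1$, $q$ and $q(1-q)$. For $\mb\theta$ in the patch and $t\in\mathbb C$, define
\[
w_j(t)=1+\frac{2a(t\theta_j)}{q}\,\xi_j+\frac{2b(t\theta_j)-tq}{q(1-q)}\,(\xi_j^2-q).
\]
Orthogonality gives
\begin{align}
\EE\big[w_j(t)\,\cE_{\pi\xi_j/4}\big]&=\cE_{t\theta_j}+\tfrac12(1-t)q\,\mathcal B=:\Phi_j(t),\\
\EE|w_j(t)|^2&=1+\frac{4|a(t\theta_j)|^2}{q}+\frac{|2b(t\theta_j)-tq|^2}{q(1-q)} .
\label{moment}
\end{align}
By independence, $\EE[Y\prod_jw_j(t)]=\mathsf C[\Phi_1(t),\dots,\Phi_P(t)]$. At $t=1$ this equals $C(\mb\theta)$.

\emph{From estimation to optimization.} Suppose that for every $\mb\theta$ in the patch we have a real weight $W_{\mb\theta}(\mb\xi)$ with
\[
\big|\EE[YW_{\mb\theta}]-C(\mb\theta)\big|\le\epsilon/8,\qquad \EE W_{\mb\theta}^2\le v ,
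\]
where $v\ge1$. Choose a grid in the patch with at most $(2+8Pr/\epsilon)^P$ points, such that every point of the patch is within $\ell_1$ distance $\epsilon/8$ of the grid. Since $|\partial_jC|\le2$, the grid minimum is within $\epsilon/4$ of the patch minimum. We use the same shots for all grid points. By the median-of-means estimator and a union bound, for $r\le1$,
\begin{equation}
\mathcal O\big(v\,\epsilon^{-2}P\log(2P/\epsilon)\big)
\label{shots}
\end{equation}
shots estimate all the means $\EE[YW_{\mb\theta}]$ within $\epsilon/8$, with probability at least $2/3$. The grid point with the smallest estimate then satisfies \eqref{task}.

\emph{Arbitrary gates.} Take $q=2r$ and $W_{\mb\theta}=\prod_jw_j(1)$. There is no bias, and \eqref{moment} is at most $1+2r+2r/(1-2r)$. For fixed $\epsilon$ and $r\to0$ we obtain
\begin{equation}
\log I\le(4+o(1))Pr+\mathcal O(\log P).
\label{anygate}
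\end{equation}
This is the upper bound for type H.

\emph{Types L and J.} Fix $0<\kappa\le1/4$ and let $r\le\kappa^2$. Set
\[
q=\kappa^2r^{2\nu},\qquad n=\tfrac14\cF Pr^2,\qquad
W(t)=e^{n(t^2-1)}\prod_jw_j(t)=\sum_{i\ge0}W_it^i .
\]
The $W_i$ are real functions of $\mb\xi$, and our weight is $W_{\mb\theta}=\sum_{i\le k}W_i$. The function $G(t)=\EE[YW(t)]$ is entire, with $G(1)=C(\mb\theta)$.

On the circle $|t|=e^\kappa$, Lemma~\ref{l:complex} applies to every $\Phi_j(t)$. Using $\Re(t^2)+2(\Im t)^2=|t|^2$, we find
\begin{align*}
\log|G(t)|&\le n\big(\Re(t^2)-1\big)+2n(\Im t)^2+\mathcal O(\kappa^2Pr^2)\\
&=n(e^{2\kappa}-1)+\mathcal O(\kappa^2Pr^2)\le\kappa\big(\tfrac12\cF+c\kappa\big)Pr^2 ,
\end{align*}
where $c$ depends only on the gate. By Cauchy's estimate, the Taylor coefficients of $G$ beyond the order $k$ have absolute sum at most $\kappa^{-1}e^{-\kappa k}\max_{|t|=e^\kappa}|G(t)|$. The bias is therefore at most $\epsilon/8$ for
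\begin{equation}
k=\Big\lceil\big(\tfrac12\cF+c\kappa\big)Pr^2+\frac1\kappa\log\frac8{\kappa\epsilon}\Big\rceil .
\label{k}
\end{equation}

For the second moment, we use the circle $|t|=\sqrt q$. There $|e^{n(t^2-1)}|\le1$, $|a(t\theta_j)|\le2\sqrt q\,r$ and $|b(t\theta_j)|\le4qr^2$. Since $q\le r$, Eq.~\eqref{moment} is $1+\mathcal O(r^2)$. Cauchy's estimate in the space of square-integrable functions of $\mb\xi$ gives $(\EE W_i^2)^{1/2}\le q^{-i/2}e^{\mathcal O(Pr^2)}$. Summing over $i\le k$, we may take $v=4q^{-k}e^{\mathcal O(Pr^2)}$. By \eqref{shots},
\begin{equation}
\log I\le k\log\frac1{\kappa^2r^{2\nu}}+\mathcal O\big(Pr^2+\log(2P/\epsilon)\big).
\label{upper}
\end{equation}

Now let $r\to0$ and $Pr^2\to\infty$. Since $\log P=\log(Pr^2)+2\log(1/r)$, the last term is $o(Pr^2\log(1/r))$. Hence
\[
\limsup\frac{\log I}{Pr^2\log(1/r)}\le\nu(\cF+2c\kappa).
\]
Letting $\kappa\to0$ proves the upper bound in \eqref{law}.

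\section{A bounded test without low-order terms}\label{a:test}

For $\phi:\{\pm1\}^M\to\mathbb R$, write $\phi(x)=\sum_S\hat\phi(S)\prod_{j\in S}x_j$. The factor $1/2$ in the next lemma is what makes the lower bound match \eqref{k}. The proof is a discrete version of the range inequalities for weighted polynomials \cite{mhaskar}. It uses the spectrum of the Bernoulli--Laplace operator \cite{diaconis}, which we recompute.

\begin{lemma}\label{l:test}
Fix $0<\delta<1$. Let $0<\beta\le1$ with $M\beta^2\to\infty$, and put $k=\lfloor(1-\delta)M\beta^2/2\rfloor$. There is a permutation-symmetric $\phi:\{\pm1\}^M\to[-1,1]$ such that $\hat\phi(S)=0$ for $|S|<k$, and $\EE\phi(x)=1-o(1)$ when the $x_j$ are independent with mean $\beta$.
\end{lemma}

\begin{proof}
Regard a symmetric function as a vector indexed by the number $i\in\{0,\dots,M\}$ of negative entries, with the unweighted Euclidean inner product. Put $z_i=M-2i$ and $Z=\mathrm{diag}(z_i)$. For $1\le l\le M+1$, let
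\[
\mathcal V_l=\Big\{u:\ u_i=\tbinom Mi\,p(i),\ p\text{ a polynomial of degree}<l\Big\}.
\]
Averaging $\prod_{j\in S}x_j$ over permutations gives a polynomial in $i$ of degree at most $|S|$. The condition on $\hat\phi$ therefore holds if $\phi\perp\mathcal V_k$.

Define $(Au)_i=(M-i)u_i-(i+1)u_{i+1}$ for $-1\le i\le M$, with $u_{-1}=u_{M+1}=0$. On the polynomial $p$, the operator $A^TA$ acts as
\[
p(i)\mapsto(M-i)^2\big[p(i)-p(i+1)\big]+i^2\big[p(i)-p(i-1)\big].
\]
This sends $i^j$ to $j(2M+1-j)\,i^j$ plus terms of lower degree. Thus $A^TA$ preserves $\mathcal V_l$, and its eigenvalues there are at most $2M(l-1)$. Expanding the squares also gives
\[
\|Au\|^2=\sum_i(M-i)(i+1)(u_i-u_{i+1})^2+\sum_i(z_i^2-M)u_i^2 .
\]
Consequently
\begin{equation}
\|Au\|^2\le2Ml\|u\|^2\quad\text{and}\quad\|Zu\|^2\le2Ml\|u\|^2\qquad\text{for }u\in\mathcal V_l .
\label{osc}
\end{equation}

Let $u\in\mathcal V_k$ be a unit vector, and write $(\nabla u)_i=u_i-u_{i+1}$. The identity
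\[
(Au)_i=\tfrac M2(\nabla u)_i+\tfrac12(z_iu_i+z_{i+1}u_{i+1})
\]
and \eqref{osc} give $\|\nabla u\|\le4\sqrt{2k/M}\le4\beta$. Hence
\begin{equation}
\max_iu_i^2\le\sum_i|u_i^2-u_{i+1}^2|\le2\|\nabla u\|\le8\beta .
\label{sup}
\end{equation}
Next put $z_*=(1-\delta/4)\beta M$ and $j=\lfloor\delta k/4\rfloor$. Eventually $j\ge1$. Since $Z\mathcal V_l\subseteq\mathcal V_{l+1}$, iterating \eqref{osc} gives
\[
\|Z^ju\|^2\le[2M(k+j)]^j\le(1-\delta/4)^jz_*^{2j}.
\]
Moreover $\sum_{z_i\ge z_*}(z_*/z_i)^{2j}\le1+z_*$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{z_i\ge z_*}|u_i|\le(1-\delta/4)^{j/2}\sqrt{1+\beta M}.
\label{tail}
\end{equation}

Let $\chi$ be the indicator of $z_i\ge z_*$, and let $\Pi$ be the orthogonal projector onto $\mathcal V_k$. The right-hand side of \eqref{tail} bounds $\|\Pi\chi\|$. Then \eqref{sup} gives
\[
\max_i|(\Pi\chi)_i|\le\zeta:=(1-\delta/4)^{j/2}\sqrt{8\beta(1+\beta M)} .
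\]
Here $\zeta\to0$, because $j$ grows in proportion to $M\beta^2$. The function $\phi=(\chi-\Pi\chi)/(1+\zeta)$ is bounded by one and orthogonal to $\mathcal V_k$. For entries of mean $\beta$, Chebyshev's inequality gives $\EE\chi\ge1-16/(\delta^2M\beta^2)\to1$, and so $\EE\phi\to1$.
\end{proof}

\section{Lower bound on $I(P,r)$}\label{a:lower}

We construct circuits labelled by a uniformly random string of signs $s$. Each one computes a classical score in $[-1,1]$, whose mean we call $f_s(\mb\theta)$. All preparations, measurements and classical operations are part of $\rho_0$ and the $\Lambda_j$. Hiding a direction behind vanishing low-order moments is a known technique in statistical-query lower bounds \cite{dks}, and related constructions are used for polynomial bandits \cite{huang}.

\subsection{Reduction to a mean-square estimate}

\begin{lemma}\label{l:info}
Suppose that for each $s$ there is $\mb\theta^s$ in the patch with $f_s(\mb\theta^s)\ge1-o(1)$, uniformly in $s$. Suppose also that $\EE_sf_s(\mb\theta)^2\le\Gamma$ for all $\mb\theta\in\mathbb R^P$, where $\Gamma\to0$. Then $I=\Omega(1/\Gamma)$ for fixed $\epsilon$.
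\end{lemma}

\begin{proof}
Put $\alpha=(1+\epsilon)/2$. Let the circuit output one classical sign with mean $C=-\alpha f_s$. A successful answer must have $f_s(\hat{\mb\theta})\ge1-\epsilon/\alpha-o(1)$, which is bounded away from zero.

First run the optimizer on independent fair signs. Its queries and its answer are then independent of $s$, so by Markov's inequality it succeeds with probability $\mathcal O(\Gamma)$. The relative entropy of a fair sign with respect to a true outcome is
\[
-\tfrac12\log(1-\alpha^2f_s^2)\le\frac{f_s^2}{2(1-\alpha^2)} .
\]
By the chain rule, the relative entropy of the fair transcript with respect to the true one is $\mathcal O(I\Gamma)$ on average over $s$. By Pinsker's inequality, the true average success probability is $\mathcal O(\Gamma+\sqrt{I\Gamma})$. It must be at least $2/3$.
\end{proof}

Since the output is a single classical bit, allowing other measurements on the outputs would not change the bound.

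\subsection{Types L and J}

Fix $0<\delta<1/4$ and put $\ell=\log(1/r)$. Constants $c,c'>0$ may now depend on the gate and on $\delta$, and may change between occurrences. As $\cE_\theta$ has period $\pi$, we take all angles in $[-\pi/2,\pi/2]$.

\emph{Probes.} By \eqref{F}, there are an integer $m$ and an input for $m$ parallel gates whose output has QFI $F\ge(1-\delta)m\cF$ at $\theta=0$. Measure the corresponding SLD. If all $m$ angles equal $\theta$, its eigenvalue $l$ occurs with probability $p(l)(1+\theta l)+\mathcal O(\theta^2)$, where $\sum_lp(l)l=0$ and $\sum_lp(l)l^2=F$.

A \emph{probe} runs two copies of this experiment on a block of $2m$ gates, and returns the difference $D$ of the outcomes. At zero angles, $D$ has a symmetric distribution $\pi$ with $\sum_{d>0}\pi(d)d^2=F$. If the angles are $r$ on the first half and $-r$ on the second, then
\begin{equation}
\Pr[D=d]=\pi(d)(1+rd)+\mathcal O(r^2).
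\label{probe}
\end{equation}
Exchanging the angles of the two halves changes the distribution of $D$ into that of $-D$. The finitely many $d>0$ with $\pi(d)>0$ will be called \emph{labels}.

\emph{Guards.} Apply one gate to half of a maximally entangled state. We claim that some two-outcome measurement then clicks with probability
\begin{equation}
g_0+g_1\sin^2\theta,\qquad g_1>0,\qquad\text{with }g_0=0\text{ for type L}.
\label{guard}
\end{equation}
For type L, project onto the kernel of the Choi matrix of $\cE_0$. The Kraus operators of $\cE_\theta$ are $K_a\cos\theta-iK_aX\sin\theta$, and some $K_aX$ lies outside $\mathcal K$. This gives \eqref{guard}.

For type J, write $\cE_\theta=\bar\cE+\frac12(\mathcal A\sin2\theta-\mathcal B\cos2\theta)$, where $\bar\cE$ is the average over $\theta$. If $\mathcal A$ and $\mathcal B$ were linearly dependent over the reals, some $\cE_\theta$ would equal $\bar\cE$. As $\bar\cE$ is unchanged by a preceding rotation, the gate would be trivial. Hence some Hermitian operator has zero overlap with the Choi matrix of $\mathcal A$ and positive overlap with that of $\mathcal B$. Both matrices are traceless, so we can shift and rescale this operator to lie between $0$ and $\openone$. This again gives \eqref{guard}.

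\emph{The circuit.} Form $M=\lfloor P/2m\rfloor$ blocks. The remaining gates act on discarded systems, and we omit their angles from $\mb\theta$. In every shot, each block independently becomes a guard with probability $\delta$, and a probe otherwise. A guard performs the measurement \eqref{guard} on each of its gates. For a guard block $B$, let $Y_B$ be its number of clicks minus $2mg_0$. For a probe block, let $Y_B=0$. Put
\[
Y=\sum_BY_B,\qquad Y_*=Pr^{2\nu}\ell,\qquad M_d=\lfloor2(1-2\delta)\pi(d)M\rfloor .
\]

For each label $d$, let $\beta_d=rd+\mathcal O(r^2)$ be the mean of $\mathrm{sgn}\,D$ given $|D|=d$ under \eqref{probe}. Since $M_d\beta_d^2\to\infty$, Lemma~\ref{l:test} supplies a function $\phi_d$ of $M_d$ signs without terms of degree below $k_d=\lfloor(1-\delta)M_d\beta_d^2/2\rfloor$. The total degree $k=\sum_dk_d$ is $\mathcal O(Pr^2)$ and satisfies
\begin{equation}
k=(1-\delta)(1-2\delta)(1+o(1))\,Mr^2F\ge\big(1-4\delta-o(1)\big)\tfrac12\cF Pr^2 .
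\label{degree}
\end{equation}

Let $s\in\{\pm1\}^M$. The score is zero if $Y>Y_*$, or if for some label $d$ fewer than $M_d$ probes return $|D|=d$. Otherwise, let $\mathcal I_d$ consist of the first $M_d$ such probes. The score is then
\[
\prod_d\phi_d\big((s_B\,\mathrm{sgn}\,D_B)_{B\in\mathcal I_d}\big).
\]
We call the \emph{record} the list of all roles, clicks and values $|D_B|$. Its distribution does not depend on $s$ when $\mb\theta$ is fixed. Given the record, the signs of the $D_B$ are independent.

\emph{Behaviour of the guards.} The $Y_B$ are independent, and $|Y_B|\le2m$. Also $\EE Y=\delta g_1\sum_j\sin^2\theta_j$, which lies between $c|\mb\theta|^2$ and $|\mb\theta|^2$. We need two facts:
\begin{align}
\Pr[Y>Y_*]&=o(1)&&\text{for $\mb\theta$ in the patch},\label{pass}\\
\Pr[Y\le Y_*]&\le e^{-cPr^2\ell^2}&&\text{for }|\mb\theta|^2\ge Pr^{2\nu}\ell^2 .\label{stop}
\end{align}
In the first case $\EE Y\le Pr^2$. In the second, $\EE Y\ge c\ell Y_*\ge2Y_*$ for small $r$. For type J, Hoeffding's inequality bounds the probability of a deviation $u$ in a given direction by $e^{-cu^2/P}$, which proves both facts. For type L the $Y_B$ are nonnegative. Markov's inequality then proves \eqref{pass}, and the Chernoff bound $\Pr[Y\le\EE Y/2]\le e^{-\EE Y/16m}$ proves \eqref{stop}.

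\emph{The hidden minimum.} Let $\mb\theta^s$ have the angles $s_Br$ on the first half of block $B$ and $-s_Br$ on the second. By \eqref{pass} and the law of large numbers, with probability $1-o(1)$ we have $Y\le Y_*$ and enough probes of every label. Given the record, the signs $s_B\,\mathrm{sgn}\,D_B$ with $B\in\mathcal I_d$ are independent with mean $\beta_d$. There are finitely many labels, so Lemma~\ref{l:test} gives $f_s(\mb\theta^s)=1-o(1)$.

\emph{The mean square.} Fix any $\mb\theta$, and a record for which the score is not set to zero. Let $\mu_B$ be the conditional mean of $\mathrm{sgn}\,D_B$. For each label, $\mu_B$ is a function of the angles $\mb\theta_B$ of its block. This function is bounded by one, is smooth near zero, and vanishes at zero. Hence $|\mu_B|\le c'|\mb\theta_B|$.

The conditional mean of the score is $\prod_d\sum_{S\subseteq\mathcal I_d}\hat\phi_d(S)\prod_{B\in S}s_B\mu_B$. The sets $\mathcal I_d$ are disjoint, so its mean square over $s$ is
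\[
\prod_d\sum_{S\subseteq\mathcal I_d}\hat\phi_d(S)^2\prod_{B\in S}\mu_B^2
\le\prod_d\Big(\frac1{M_d}\sum_{B\in\mathcal I_d}\mu_B^2\Big)^{k_d}
\le\Big(\frac{c'|\mb\theta|^2}{P}\Big)^k .
\]
For the first inequality, recall that $\hat\phi_d(S)$ depends only on $|S|$, vanishes for $|S|<k_d$, and satisfies $\sum_S\hat\phi_d(S)^2\le1$. By Maclaurin's inequality, the average of $\prod_{B\in S}\mu_B^2$ over the sets of size $i$ is at most the $i$th power of the average of $\mu_B^2$, and the latter average is at most one.

Averaging over records and using Jensen's inequality, we obtain
\[
\EE_sf_s(\mb\theta)^2\le\min\Big\{\Pr[Y\le Y_*],\ \big(c'|\mb\theta|^2/P\big)^k\Big\}.
\]
By \eqref{stop}, Lemma~\ref{l:info} applies with
\[
\Gamma=\max\big\{e^{-cPr^2\ell^2},\ (c'r^{2\nu}\ell^2)^k\big\}=e^{-(2\nu-o(1))k\ell}.
\]
With \eqref{degree}, this gives $\log I\ge(1-4\delta-o(1))\,\nu\cF Pr^2\ell$. Letting $\delta\to0$ completes the proof of \eqref{law}.

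\subsection{Type H}

We use the error-correcting code of Refs.~\cite{zzpj,zhou}. The component of $X$ orthogonal to $\mathcal S$ in the Hilbert--Schmidt product is Hermitian, traceless and nonzero. It is thus a positive multiple of a difference of states $\tau_0-\tau_1$. Let the isometry $T$ map the basis states of a qubit to purifications of $\tau_0$ and $\tau_1$ with orthogonal ancilla supports. Then $T^\dagger K_a^\dagger K_bT\propto\openone$ for all $a,b$. By the Knill--Laflamme theorem \cite{knill}, some decoder undoes $\mathcal N$ exactly.

Let $E_i$ be the Kraus operators of $\mathcal N$ followed by this decoder. They satisfy $E_iT=e_i\openone$ for scalars $e_i$, and $\sum_iE_i^\dagger E_i=\openone$ implies $\sum_i\bar e_iE_i=T^\dagger$. The encoded gate is therefore
\[
\rho\mapsto\rho-i\theta\,[T^\dagger XT,\rho]+\mathcal O(\theta^2).
\]
Here $T^\dagger XT$ is diagonal, with gap $\Delta=\Tr[X(\tau_0-\tau_1)]>0$.

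A block applies $m=\lceil\pi/(2\Delta r)\rceil$ encoded gates in sequence to $\ket+$ and measures $\sigma^y$. If all its angles equal $s_Br$, it returns $s_B$ with probability $1-\mathcal O(r)$. Use $M=\lfloor P/m\rfloor$ blocks. Let the score be one if at least $3M/4$ outcomes agree with $s$, and zero otherwise. At the angles just described, $f_s=1-\mathcal O(r)$ by Markov's inequality. At any fixed $\mb\theta$ the outcomes are independent of $s$, so Hoeffding's inequality gives $\EE_sf_s^2\le\EE_sf_s\le e^{-M/8}$. Lemma~\ref{l:info} yields $\log I=\Omega(Pr)$. Together with \eqref{anygate}, this completes the proof of Theorem~\ref{t:main}.

\section{Running time at the warm-start scale}\label{a:time}

We prove Theorem~\ref{t:warm}. Constants may depend on the gate, on $R$ and on $\epsilon$. We may assume that $P$ is large, since a grid search handles bounded $P$.

\emph{Part (a).} For $X\in\mathcal S$, use \eqref{upper} with $\kappa=1/4$. Since $Pr^2=R^2$, the order \eqref{k} is constant. For $X\notin\mathcal S$, apply Theorem~\ref{t:main}.

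\emph{Part (b).} Replace gate $j$ by $\cE_0+x_j\mathcal A+y_j\mathcal B$. The cost becomes a multilinear polynomial $\sum_Sc_S\prod_{j\in S}v_j$ in $\mb v=(\mb x,\mb y)$. By \eqref{interior}, it is bounded by one on $\{\pm\eta_0\}^{2P}$. Parseval's identity gives
\[
\sum_Sc_S^2\,\eta_0^{2|S|}\le1 .
\]
On the patch we have $x_j=a(\theta_j)$ and $y_j=b(\theta_j)$, so $|\mb v|\le R$ and $|\mb y|\le R^2/\sqrt P$. By the Cauchy--Schwarz inequality, the part of degree $i$ is at most $(R/\eta_0)^i/\sqrt{i!}$ in absolute value. We can thus truncate at a constant degree $k\ge1$ with error $\epsilon/8$. The truncated polynomial is $\mathcal O(1)$-Lipschitz on the ball of radius $R$, so setting $\mb y=0$ changes it by $o(1)$.

Since $\mathcal A=\cE_{\pi/4}-\cE_{-\pi/4}$, each remaining coefficient is a signed sum of at most $2^k$ values of $C$. Polynomially many shots estimate all of them within $P^{-k}$, with probability at least $2/3$. We obtain an explicit polynomial
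\[
p(\mb x)=\sum_{i\le k}\langle A_i,\mb x^{\otimes i}\rangle
\]
that is within $\epsilon/4$ of the cost on the patch. The $A_i$ are symmetric tensors of Frobenius norm $\mathcal O(1)$. It remains to minimize $p$ within $\epsilon/2$ over the cube $[-a(r),a(r)]^P$. We do so by low-rank approximation, following the approach of Frieze and Kannan \cite{frieze}.

View $A_i$ as a $P\times P^{i-1}$ matrix. Let $\Pi$ project onto the eigenvectors of $\sum_{i\ge1}A_iA_i^T$ with eigenvalue above $\gamma^2$. Its rank is $\mathcal O(\gamma^{-2})$, and $\|(\openone-\Pi)A_i\|_\infty\le\gamma$. Replacing the factors $\mb x$ by $\Pi\mb x$ one at a time, and using the symmetry of $A_i$, gives
\[
|p(\mb x)-p(\Pi\mb x)|\le\gamma\sum_{i\le k}iR^i\qquad\text{for }|\mb x|\le R .
\]
Cover the ball of radius $R$ in the range of $\Pi$ by boxes of diameter $\gamma$. Their number is bounded independently of $P$. For each box, a linear program finds a point $\mb x$ of the cube with $\Pi\mb x$ in that box, if there is one. The best of these points minimizes $p$ within $\mathcal O(\gamma)$. A sufficiently small constant $\gamma$ gives the claim.

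\emph{Part (c).} Take a QCMA verifier with $M$ witness bits, completeness $2/3$ and soundness $1/3$. Put $m=\lceil M/R^2\rceil$ and $P=Mm$, so that $mr\ge1$. Generate each witness bit by applying $m$ gates $e^{-i\theta_j\sigma^z}$ to $\ket+$ and measuring $\sigma^y$. Then run the verifier, and let $H$ be minus its accepting projector. The angles $\pm\pi/(4m)$ lie in the patch and produce any chosen witness with certainty. All other angles produce probability distributions over witnesses. The minimum of $C$ on the patch is therefore minus the largest acceptance probability of the verifier. \hfill$\square$

\end{document}
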